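# A Square-Root Barrier for Relational Logistic Regression with Unary Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational logistic regression (RLR) represents the decision thresholds that are polynomial in counts. Kazemi et al. (2014) gave $2^{n_T}>n_F$ as a threshold outside this class, and asked how to go further. We determine how much is gained by connecting RLRs into a belief network whose hidden variables are at most unary. We consider one observed Boolean parent and thresholds $n_F<f(n_T)$ with $f(n_T)\ge n_T$. Outside a window around the threshold, predictions must be correct and bounded away from $1/2$.

We first show that one unary hidden variable models $f(n_T)=2^{n_T}$ with window $f^{1/2+\epsilon}$, for any $\epsilon>0$. Then we prove a matching lower bound. For every such network, of any depth and with any real weights, there is an $\epsilon>0$ such that every threshold it models with window $w\le f^{1/2+\epsilon}$ is within $w+O(\log^3 n_T)$ of an algebraic function. Finally, we show that with binary hidden variables, $2^{n_T}>n_F$ can be modeled with no window and vanishing error.

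## Introduction

A relational model uses one finite set of weights for populations of every size. Choosing an aggregator therefore restricts how a decision can depend on the population. For relational logistic regression, Kazemi et al. (2014) identified this restriction. If the parent is true for $n_T$ individuals and false for $n_F$, the decision threshold is polynomial in these counts. Their Example 13, $2^{n_T}>n_F$, is not of this form, and they leave the representation of non-polynomial thresholds open.

Their constructions for noisy-OR and mode suggest a remedy, which is to put hidden variables between the parent and the child. Hidden variables could help in several ways:

- They can combine several polynomial tests.
- The sigmoid contains an exponential, so counting the individuals that have a hidden property gives an estimate of an exponential function.
- Later layers can use earlier counts, and so might refine this estimate or cancel its error.

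In this paper, we ask how sharply such a network can place a threshold $n_F<f(n_T)$. One hidden property places the threshold of Example 13 to within $f^{1/2+\epsilon}$ (Proposition 1). Our main result is that no network of hidden properties reaches $f^{1/2+o(1)}$, for this or any other threshold, unless the threshold is algebraic to that accuracy (Proposition 6). The barrier disappears when hidden variables may relate pairs of individuals (Proposition 8).

The lower bound is not just a bound on sampling error. The network observes $n_F$ exactly and can evaluate any polynomial in the counts, and it can place algebraic thresholds to within a constant. We have to show that no sequence of polynomials can extract a transcendental quantity from the hidden counts while canceling their noise.

Poole et al. (2014) studied how the predictions of RLR models vary with population size. Jaeger (1998), Koponen and Weitkämper (2023) and Weitkämper (2025) proved convergence results for directed models, under conditions that keep small fluctuations of the counts from affecting the limit. In our setting these fluctuations decide the prediction. Buchman and Poole (2015) proved negative results for aggregators in undirected models. The closest architecture is that of Kazemi and Poole (2018), who stack RLRs with deterministic, real-valued hidden units. We show that such units are not subject to the barrier.

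We assume throughout that there is one observed Boolean parent, that $f(n_T)\ge n_T$, and that predictions outside the window must stay bounded away from $1/2$.

## Background

### Relational Logistic Regression

A **parametrized random variable (PRV)** has one ground random variable for each assignment of individuals to its logical variables. Our PRVs are Boolean, and all logical variables range over one population of size $n$.

A **weighted parent formula (WPF)** $\langle L,F,w\rangle$ consists of a set $L$ of logical variables, a Boolean formula $F$ of the parents that names no individual, and a real weight $w$. Its value is $w$ times the number of assignments to $L$ that satisfy $F$. In an **RLR**, the child is true with probability $\operatorname{sigmoid}(p)=1/(1+e^{-p})$, where the **logit** $p$ is the sum of finitely many WPFs. Conjoining formulae with disjoint sets $L$ multiplies their counts. Thus every polynomial in counts is a logit (Kazemi et al. 2014, Proposition 6).

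### Networks and Windows

An **RLR network** is a finite relational belief network with an observed root $R(x)$, hidden PRVs, and a last node $Q$ with no logical variables. Every node other than $R$ is defined by an RLR. The network is **unary** if each hidden PRV has at most one logical variable. Its WPFs may use any number of logical variables. A PRV that merely abbreviates a formula, as in the noisy-OR construction, can be substituted away.

We write $a=n_T$ and $b=n_F$ for the numbers of individuals for which $R$ is true and false. We write $P(a,b)$ for the probability that $Q$ is true given $R$, with the hidden PRVs summed out.

**Definition 1.** A **threshold** is a function $f:\mathbb N\to\mathbb R$ with $f(a)\ge a$ for all large $a$. A network **models $f$ with window $w\ge0$** if there is a $\delta>0$ such that, for all large $a$ and all $b$,

$$P(a,b)\ge\tfrac12+\delta\ \text{ if } b<f(a)-w(a),\qquad P(a,b)\le\tfrac12-\delta\ \text{ if } b>f(a)+w(a).$$

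### Semialgebraic Functions

A set is **semialgebraic** if it is a finite Boolean combination of real polynomial inequalities. A function is semialgebraic if its graph is. We use the following standard facts (Bochnak, Coste, and Roy 1998; van den Dries 1998).

- **(S1)** Quantifying over real variables preserves semialgebraicity. A semialgebraic family of non-empty sets has a semialgebraic choice function.
- **(S2)** For large $t$, a semialgebraic function $\psi(t)$ is either zero or given by a non-zero convergent Puiseux series in $1/t$. In the latter case, $\psi(t)\sim\gamma t^r$ and $t\psi'(t)/\psi(t)\to r$, with $\gamma\neq0$ and $r$ rational.
- **(S3)** For a semialgebraic function $\psi(v)$ of any number of variables, there are finitely many polynomials $G(v,t)$ such that, for each $v$, some $G(v,\cdot)$ is non-zero and vanishes at $\psi(v)$.
- **(S4)** For finitely many semialgebraic subsets of the $(a,b)$-plane, there are finitely many strictly ordered semialgebraic functions on a half-line $a>a_0$ such that, over this half-line, each subset is a union of their graphs and of the bands they delimit.

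By (S2) and (S3), a semialgebraic function of one variable is eventually a branch of an algebraic function.

We also use one consequence of Stirling's formula. If $X$ is binomial with $M$ trials and any success probability, then

$$\Pr(X=u)\le\sqrt{\frac{M}{2\pi u(M-u)}}\le u^{-1/2}\qquad(1\le u\le M/2).\tag{1}$$

Logarithms are natural.

## Exponential Decision Thresholds

**Example 1.** Define a hidden PRV $H(x)$ by the single WPF
$$\langle\{x'\},\,R(x'),\,-(\log 2)/k\rangle.$$
Among the individuals for which $R$ is false, let $X$ have $H$ true and $Y$ have $H$ false. Then $Y/X$ estimates $2^{a/k}$, so $2^a>b$ can be tested by comparing $Y^k$ with $bX^k$. For $k=1$, only a few individuals have $H$ true near the threshold, and the estimate is poor. For larger $k$, about $b^{1-1/k}$ individuals do.

**Proposition 1.** *Let $f(a)=e^{v(a)}$, where $v$ is a polynomial tending to $+\infty$. For every $\epsilon>0$, a network with a single unary hidden PRV models $f$ with window $f^{1/2+\epsilon}$. Its error outside the window tends to $0$ as $a\to\infty$, uniformly in $b$.*

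*Proof.* Choose an integer $k\ge2$ with $1/k<2\epsilon$. Give $H(x)$ the logit $-v(a)/k$, define $X$ and $Y$ as above, and give $Q$ the logit
$$n\,\bigl(4Y^k-(4b+2)X^k+1\bigr).$$
The second factor is an odd integer, so $Q$ follows its sign except with probability at most $e^{-n}$. For $b=0$ it is positive.

For $b\ge1$, put $s=b+\frac12$ and $t(u)=1/(1+u^{1/k})$. The logit is positive exactly when $X/b\le t(s)$, and $X$ is binomial with $b$ trials and success probability $t(f)$. By Chebyshev's inequality, the sign differs from that of $f-s$ with probability at most
$$\frac{t(f)}{b\,(t(s)-t(f))^2}.$$
Whenever $f\ge\frac12$, we have the following bounds, with constants depending only on $k$:

| Range | Lower bound on $\lvert t(s)-t(f)\rvert$, up to a constant | Error |
|---|---|---|
| $s\le f/2$ | $s^{-1/k}$ | $O(f^{-1/k})$ |
| $f/2<s<2f$ | $f^{-1-1/k}\lvert s-f\rvert$ | $O(f^{1+1/k}/(s-f)^2)$ |
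| $s\ge2f$ | $f^{-1/k}$ | $O(b^{-1/2})$ |

Outside the window, all three errors tend to $0$ as $a\to\infty$. □

## Limits of Unary Networks

We first rewrite a unary network as a process that repeatedly splits the population. List its hidden PRVs in topological order, followed by $Q$, and let $m$ be the length of the list. Add one extra individual, the **marker** $*$, to carry the values of the PRVs that have no logical variable.

At stage $j$, each individual has a **type** $\tau\in\{T,F,*\}\times\{0,1\}^j$. The first symbol gives its value of $R$ or identifies the marker, and the bits give the values of the first $j$ PRVs. Bits that correspond to no ground variable are fair coins and are never used. Let $c_\tau$ be the number of individuals of type $\tau$.

The number of tuples with given types is a product of counts. Hence each type $\tau$ of a stage $j<m$ has a logit $p_\tau$ that is a fixed polynomial in the stage-$j$ counts. Each individual of type $\tau$ draws a fresh uniform variable in $(0,1)$, and its next bit is $1$ if this variable is below $\operatorname{sigmoid}(p_\tau)$. The marker's last bit is $Q$.

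### Polynomials of Counts

Adding individuals multiplies the large counts by roughly a common factor, whereas noise moves a count $z_i$ by about $\sqrt{z_i}$. The next proposition compares the effects of these two changes on a polynomial. Its proof adapts the method of differentiating along a semialgebraic curve, as used for gradient inequalities and critical values at infinity (Bochnak and Łojasiewicz 1971; Kurdyka, Orro, and Simon 2000).

Write $\partial_i=\partial/\partial z_i$ and $D=b\,\partial/\partial b+\sum_i z_i\partial_i$.

**Proposition 2.** *Let $p(y,b,z)$ be a real polynomial, with $y\in\mathbb R^s$ and $z\in\mathbb R^k$. There are $\rho>0$, $C\ge1$ and a finite set $\mathcal G$ of polynomials in $y$ with the following property. Suppose that $0<\kappa\le1$, and that each $g\in\mathcal G$ satisfies $g(y)=0$ or $|g(y)|\ge\kappa$. Then, for all $b>C\kappa^{-1}(1+|y|)^C$ and $z\in[1,b]^k$,*

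$$|Dp|\le b^{1/2-\rho}\Bigl(|p|+\sum_i\sqrt{z_i}\,|\partial_ip|\Bigr).\tag{2}$$

*Proof.* Let $A$ denote the expression in parentheses. For $b\geq1$, and with $0/0=0$, define
$$\phi(y,b)=\sup_{z\in[1,b]^k}\frac{|Dp|}{|Dp|+\sqrt b\,A}.$$
This function is semialgebraic by (S1).

We first show that $\phi(y,b)\to0$ as $b\to\infty$, for each fixed $y$. Otherwise, by (S1) and (S2), there is a semialgebraic curve $z(b)\in[1,b]^k$ along which the ratio stays above a positive constant. Each $z_i(b)$ has order $b^{r_i}$ with $0\le r_i\le1$, and
$$z_i-bz_i'=(1-r_i+o(1))\,z_i=o\bigl(\sqrt{bz_i}\bigr).$$
The last equality holds for $r_i=1$ because the first factor tends to $0$, and for $r_i<1$ because $z_i=o(b)$. Put $\psi(b)=p(y,b,z(b))$. By (S2), $b\psi'=O(|\psi|)$. Along the curve,
$$Dp=b\psi'+\sum_i(z_i-bz_i')\,\partial_ip,$$
so $|Dp|\le o(\sqrt b)\,A$. This contradicts the choice of the curve.

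Next we make the rate independent of $y$. By (S3), there is a $\Delta$ such that, for each $y$, some non-zero polynomial of degree at most $\Delta$ vanishes at $(b,\phi(y,b))$ for arbitrarily large $b$. If $\phi(y,b)\sim\gamma b^r$, two of its monomials must have the same order, so $r$ has denominator at most $\Delta$. Since $r<0$, we get $r\le-1/\Delta$. Put $\rho=1/(3\Delta)$. Then
$$B(y)=\sup\bigl(\{1\}\cup\{b\ge1:\phi(y,b)>b^{-\rho}/2\}\bigr)$$
is finite and semialgebraic, and (2) holds for $b>B(y)$.

Finally, apply (S3) to $B$, and let $\mathcal G$ consist of the coefficients of the resulting polynomials $G(y,\cdot)$. Cauchy's bound on roots gives $B(y)\le1+\kappa^{-1}\max_{g\in\mathcal G}|g(y)|$, which is a bound of the required form. □

A polynomial with real coefficients can take extremely small non-zero values at integer points. To apply Proposition 2, we need to know that the network rarely reaches such points.

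**Proposition 3.** *Fix a unary network, a set $S$ of types of one stage, and a polynomial $g$ in their counts. The probability that all these counts are less than $b/2^m$ and $0<|g|<\kappa$ tends to $0$ as $\kappa\to0$, uniformly in $a$ and $b$.*

*Proof.* Each type of a stage before $m$ is split into two. List these splits in order of stage, and let $Z_i$ be the size of the smaller part in the $i$-th split. Given the earlier splits, (1) shows that $\Pr(Z_i=u)\le2u^{-1/2}$ for $u\ge1$.

Starting from $F$ and always following the larger part gives, at each stage, a type with count at least $b/2^m$. Every other count is given by one of finitely many fixed affine functions of $a,Z_1,Z_2,\ldots$. It therefore suffices to prove, for every polynomial $g(a,Z_1,\ldots,Z_i)$, that
$$\lim_{\kappa\to0}\ \sup_{a,b}\ \Pr(0<|g|<\kappa)=0.$$

We use induction on $i$. For $i=0$, the non-zero values of a univariate polynomial on $\mathbb N$ are bounded away from $0$.

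For $i>0$, let $d$ be the degree of $g$ and fix an integer $L\geq1$. If $Z_i\le L$, then $g$ equals one of $L+1$ polynomials in the earlier variables. For the case $Z_i>L$, condition on the earlier splits and regard $g$ as a polynomial in $Z_i$. If this polynomial is non-zero, then $|g|$ is at least the absolute value of its leading coefficient, unless $Z_i$ is at distance less than $1$ from a complex root. At most $2d$ integers are that close to a root, and those above $L$ have total probability at most $4d/\sqrt L$. The leading coefficient is one of $d+1$ polynomials in the earlier variables.

By the induction hypothesis, the upper limit is at most $4d/\sqrt L$. Let $L\to\infty$. □

### Fast-Growing Thresholds

We now show that when $b$ is much larger than $a$, a unary network cannot detect the addition of somewhat more than $\sqrt b$ individuals.

**Proposition 4.** *For every unary network there is an $\epsilon_0>0$ such that*
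$$\lim_{b\to\infty}\ \max_{a\le b^{\epsilon_0},\ 1\le h\le b^{1/2+\epsilon_0}}|P(a,b+h)-P(a,b)|=0.$$

*Proof.* Choose a stage $j<m$, a set $S$ of its types that includes all $T$-types and marker types, and a type $\tau_0\notin S$ of that stage. Let $y$ list the counts of the types in $S$, and let $z$ list the remaining counts other than $c_{\tau_0}$. The counts of the $F$-types sum to $b$, so we can eliminate $c_{\tau_0}$ and write each logit of the stage as a polynomial $p(y,b,z)$. Over all choices we obtain finitely many polynomials. Let $d\ge1$ bound their degrees.

Apply Proposition 2 to all their derivatives $\partial^\alpha p$ with respect to $z$, including $\alpha=0$. Take a common $\rho$ and a common $C\ge d$. Add to each set $\mathcal G$ the coefficients of $p$, viewed as a polynomial in $(b,z)$. Put
$$\eta=\frac1{8C},\qquad\epsilon_0=\min(\eta,\rho/2),\qquad\ell=\log b.$$
Below, "with high probability" means with probability tending to $1$ as $b\to\infty$, uniformly in the allowed $a$ and $h$.

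Run the process on $(a,b)$. Call a type **small** if its count is at most $b^\eta$. At each stage, take $S$ to be the set of small types and $\tau_0$ to be a type with the largest count. Call a logit **idle** if $p(y,\cdot,\cdot)$ is constant for the current $y$, and **active** otherwise. The value of an idle logit can be computed by setting all counts outside $S$ to zero.

The proof uses $O(b)$ uniform variables. With high probability none is within $\exp(-b^{\eta/4})$ of $0$ or $1$. On this event, a logit of absolute value at least $b^{\eta/4}$ determines the next bit by its sign.

*Step 1: The derivatives of an active logit are not all small.* Define
$$N_p=\sum_\alpha z^{\alpha/2}\,|\partial^\alpha p(y,b,z)|,\qquad\text{where } z^{\alpha/2}=\prod_i z_i^{\alpha_i/2}.$$
By Proposition 3, with high probability every member of the relevant sets $\mathcal G$ is, at $y$, either zero or at least $1/\ell$ in absolute value. Also $(1+|y|)^C=O(b^{1/8})$. Hence (2) holds for every $\partial^\alpha p$ at every point $(y,tb,tz)$ with $t\ge1$.

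On the same event, every active logit satisfies
$$N_p\ge b^{\eta/2}/(2\ell).\tag{3}$$
To see this, suppose first that $p(y,\cdot,\cdot)$ involves $z$. Take a monomial $z^\alpha$ of largest total degree whose coefficient is a non-zero polynomial in $b$. That polynomial has leading coefficient at least $1/\ell$ in absolute value, and its other coefficients are $O(b^{1/8})$. So $|\partial^\alpha p|\ge1/(2\ell)$, while $z^{\alpha/2}\ge b^{\eta/2}$. If $p(y,\cdot,\cdot)$ involves only $b$, the same estimate gives $|p|\ge b/(2\ell)$.

*Step 2: A logit is almost as large as $N_p$.* We prove by induction on the stage $j$ that, with high probability, every logit satisfies
$$N_p=O(\ell^d)\,|p|.\tag{4}$$
Together with (3), this gives $|p|\ge b^{\eta/3}$ for active logits.

A **plan** designates a set of types of stages $0,\ldots,j$ that contains $T$ and $*$ and is closed under appending bits. It also labels each logit of a stage before $j$ by $0$, $1$ or *idle*. The process of a plan uses the same uniform variables as the original process, but different probabilities. For labels $0$ and $1$, the probability is the label. For *idle*, it is the sigmoid of the logit with all undesignated counts set to zero.

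There are finitely many plans. By the induction hypothesis, with high probability the original process agrees up to stage $j$ with the process of the plan that records its small types, its idle logits, and the signs of its active logits.

Fix a plan and an undesignated stage-$j$ type $\tau_0$, and let $S$ be the designated types of stage $j$. In the process of this plan, the stage-$j$ counts have probability mass function
$$a!\,b!\prod_\tau\frac{\pi_\tau^{c_\tau}}{c_\tau!},$$
where $\pi_\tau$ is the product of the probabilities of the bits of $\tau$. Each $\pi_\tau$ depends only on earlier designated counts, and these are sums of entries of $y$. So, given $y$ and all entries of $z$ except $z_i$, the count $z_i$ is binomial, with the fixed number $z_i+c_{\tau_0}$ of trials.

Under this conditioning, a derivative $g=\partial^\alpha p$ is a fixed polynomial in $z_i$. Suppose that
$$\sqrt u\,|g'(u)|>\ell\,|g(u)|.\tag{5}$$
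Then $g$ is non-zero. Since $g'/g=\sum_\zeta1/(u-\zeta)$, where $\zeta$ ranges over the complex roots, some root has $|u-\zeta|\le d\sqrt u/\ell$. This implies $\bigl|\sqrt u-\sqrt{|\zeta|}\bigr|\le d/\ell$. For each root, the sum of $u^{-1/2}$ over the integers $u>b^\eta$ in this range is at most $b^{-\eta/2}+4d/\ell$. By (1), the probability that $b^\eta<z_i\le c_{\tau_0}$ and that (5) holds at $u=z_i$ tends to $0$.

Take a union bound over plans, $\tau_0$, $p$, $\alpha$ and $i$. With high probability, the original process has $\sqrt{z_i}\,|\partial_i\partial^\alpha p|\le\ell\,|\partial^\alpha p|$ in every case. Iterating this inequality proves (4).

*Step 3: New individuals almost rescale the large counts.* Put $\lambda=h/b\le b^{-3/8}$. Introduce $h$ new individuals of type $F$. They draw their bits with the probabilities of the original process, but for now they are not counted in any logit. Let $e_\tau$ be the number of them that have type $\tau$.

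For an $F$-type $\tau$, let $\pi_\tau>0$ now be the product of the probabilities of its bits in the original process. Put $\mu_\tau=b\pi_\tau$ and $W_\tau=(c_\tau-\mu_\tau)^2/\mu_\tau$. If $\tau'$ extends $\tau$ by a bit of probability $\theta$, then
$$\mathbb E\Bigl[\frac{c_{\tau'}}{\mu_{\tau'}}\Bigm|\text{past}\Bigr]=\frac{c_\tau}{\mu_\tau},\qquad \mathbb E[W_{\tau'}\mid\text{past}]=\theta W_\tau+(1-\theta)\frac{c_\tau}{\mu_\tau}.$$
Thus $\mathbb E\,W_\tau\le m$. Given the original process, $e_\tau$ is binomial with mean $\lambda\mu_\tau$. By Markov's inequality, with high probability
$$|c_\tau-\mu_\tau|\le\ell\sqrt{\mu_\tau}\quad\text{and}\quad|e_\tau-\lambda\mu_\tau|\le\ell\sqrt{\lambda\mu_\tau}.$$
The first bound gives $\sqrt{\mu_\tau}\le\ell+\sqrt{c_\tau}$. Therefore
$$|e_\tau-\lambda c_\tau|\le2\ell\sqrt\lambda\,(\ell+\sqrt{c_\tau}).$$
For a small type this forces $e_\tau<1$, and so $e_\tau=0$. The combined counts $c+e$ therefore have coordinates $(y,(1+\lambda)b,\tilde z)$, where
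$$\tilde z_i=(1+\lambda)z_i+O(b^{-1/8}\sqrt{z_i}).\tag{6}$$

*Step 4: Counting the new individuals changes no bit.* Assume all the events above. Idle logits have the same value at $c+e$ as at $c$. For an active logit, define a vector $v(t)$ by
$$v_\alpha(t)=z^{\alpha/2}\,(\partial^\alpha p)(y,tb,tz),\qquad1\le t\le1+\lambda.$$
Then $\|v(1)\|_1=N_p$ and $v_\alpha'(t)=t^{-1}z^{\alpha/2}(D\partial^\alpha p)(y,tb,tz)$. Applying (2) to each $\partial^\alpha p$ gives
$$\|v'(t)\|_1=O(b^{1/2-\rho})\,\|v(t)\|_1.$$
Since $\lambda b^{1/2-\rho}\le b^{-\rho/2}$, Grönwall's inequality yields
$$\|v(1+\lambda)-v(1)\|_1=O(b^{-\rho/2})\,N_p.$$
By (6) and Taylor's formula,
$$|p(y,(1+\lambda)b,\tilde z)-v_0(1+\lambda)|=O(b^{-1/8})\,N_p.$$
By (4), both errors are $o(|p|)$. So the logit has the same sign at $c+e$ as at $c$, and its absolute value is still at least $b^{\eta/4}$.

Now run the process on $(a,b+h)$ with the same uniform variables. By induction on the stage, every individual, old or new, receives the same bits as before. So with high probability the value of $Q$ is unchanged. □

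### Thresholds of Polynomial Growth

When $a$ and $b$ are polynomially related, predictions can change substantially only near finitely many algebraic curves.

**Proposition 5.** *Fix a unary network, an integer $K\ge2$ and $\delta>0$. There are numbers $P_1,\ldots,P_l$ and semialgebraic functions with $a=\beta_0(a)<\cdots<\beta_l(a)=a^K$ for large $a$, such that, for all large $a$,*
$$|P(a,b)-P_i|<\delta\quad\text{whenever}\quad\beta_{i-1}(a)+\log^3a\le b\le\beta_i(a)-\log^3a.$$

*Proof.* In this proof, a plan prescribes the marker's bits and a constant probability for every logit. It is built stage by stage. Its earlier choices determine the marker's type, and the probability $\pi_\tau$ with which an individual starting from $T$ or $F$ reaches each type $\tau$. In each logit of the current stage, substitute the marker counts, and set $c_\tau=0$ wherever $\pi_\tau=0$. If the resulting polynomial is constant, the plan uses its sigmoid. Otherwise we call the logit active, and the plan prescribes a sign for it and uses probability $1$ or $0$ accordingly. There are finitely many plans.

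Under a plan, the final counts of the $T$-types and of the $F$-types are independent multinomials. For types with $\pi_\tau>0$, write them as $a\pi_\tau+\sqrt a\,\xi_\tau$ and $b\pi_\tau+\sqrt b\,\xi_\tau$, respectively. Use the two sum constraints to eliminate one coordinate of each kind. As $a,b\to\infty$, the remaining vector $\xi$, which may be empty, converges in distribution to a non-degenerate Gaussian.

Each active logit now has the form $\sum_\alpha g_\alpha(a,b)\,\xi^\alpha$. Here $g_\alpha$ is a polynomial times $a^{i/2}b^{i'/2}$, with $i+i'=|\alpha|$. So $G=\sum_\alpha g_\alpha^2$ is a polynomial. Its summands are non-negative on the positive quadrant, and at least one is non-constant because the logit is active. Hence $G$ is non-constant.

Restrict attention to points with $a\le b\le a^K$ at which $b$ is at least $\log^3a$ away from the real part of every root of every $G(a,\cdot)$. Factoring $G$ in $b$ shows that $G\ge\gamma\log^3a$ at these points, for some $\gamma>0$ and all large $a$. This also holds if $G$ depends only on $a$.

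Let $u(a,b)$ collect the unit vectors $(g_\alpha/\sqrt G)_\alpha$ for all plans and active logits. It is a semialgebraic map into a compact product of spheres. Consider a sequence of the restricted points with $a\to\infty$ and $u(a,b)\to u^*$. A non-zero polynomial is almost surely non-zero at a non-degenerate Gaussian. So, with probability tending to $1$, every active logit of every plan has absolute value at least $(\log a)^{5/4}$. Since $n\le2a^K$, with probability tending to $1$ no uniform variable is within $\exp(-(\log a)^{5/4})$ of $0$ or $1$.

Run all plans on the same uniform variables. On these events, induction on the stage shows that exactly one plan produces its prescribed signs and marker bits, and that the original process agrees with this plan. Under a plan, the marker's uniform variables are independent of $\xi$. Hence $P(a,b)\to\Phi(u^*)$, where $\Phi$ is a sum over the plans whose last marker bit is $1$. Each term is the probability of the prescribed marker bits times the Gaussian probability of the prescribed signs.

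The function $\Phi$ is continuous by dominated convergence. By compactness, $P(a,b)-\Phi(u(a,b))\to0$ uniformly on the restricted points as $a\to\infty$.

Partition the product of spheres into finitely many semialgebraic pieces, on each of which $\Phi$ varies by less than $\delta/2$. Apply (S4) to their preimages under $u$, to the graphs of $a$ and $a^K$, and to the graphs of the real parts of the roots. This gives the functions $\beta_i$. □

### The Square-Root Barrier

We can now extend Proposition 7 of Kazemi et al. (2014), for one Boolean parent, from a single RLR to unary networks of any depth.

**Proposition 6.** *For every unary network there is an $\epsilon>0$ with the following property. Suppose the network models a threshold $f$ with window $w$, and either $w(a)\le f(a)^{1/2+\epsilon}$ for all large $a$, or $f$ is bounded by a polynomial. Then there is a semialgebraic function $\beta$ such that*
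$$|f(a)-\beta(a)|\le w(a)+O(\log^3a).$$

*Proof.* Take $\epsilon_0\le1/8$ from Proposition 4, and put $\epsilon=\epsilon_0/2$. Let $\delta$ be as in Definition 1.

Suppose that $w\le f^{1/2+\epsilon}$, and that $f(a)>a^{2/\epsilon_0}$ for infinitely many $a$. For such $a$, let $b$ be the largest integer below $f-w$, and let $b+h$ be the smallest integer above $f+w$. When $a$ is large, $a\le b^{\epsilon_0}$ and $h\le b^{1/2+\epsilon_0}$. But $P(a,b)-P(a,b+h)\ge2\delta$, contradicting Proposition 4. So under either hypothesis, there is an integer $K\geq2$ with $a\le f(a)\le a^K$ for all large $a$.

Apply Proposition 5. Call band $i$ *wide* if $\beta_i-\beta_{i-1}$ is unbounded. By (S2), the width of such a band grows at least like a positive power of $a$. Put $E=w+\log^3a+1$.

- If band $i$ is wide and $P_i\ge\frac12$, then $P(a,b)>\frac12-\delta$ at $b=\lfloor\beta_i-\log^3a\rfloor$. Hence $f\ge\beta_i-E$.
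- If band $i$ is wide and $P_i<\frac12$, then $P(a,b)<\frac12+\delta$ at $b=\lceil\beta_{i-1}+\log^3a\rceil$. Hence $f\le\beta_{i-1}+E$.

Let $i$ be the last wide band with $P_i\ge\frac12$, or $0$ if there is none. Let $i'$ be the next wide band, or $l+1$ if there is none. Then $\beta_i-E\le f\le\beta_{i'-1}+E$ and $\beta_{i'-1}-\beta_i=O(1)$. Take $\beta=\beta_i$. □

The converse needs only two levels.

**Proposition 7.** *Every semialgebraic threshold $\beta$ is modeled with a constant window by a network whose hidden PRVs have no logical variables and have $R$ as their only parent.*

*Proof.* Write $b<\beta(a)$ as a Boolean combination of conditions $g_i(a,b)>0$, where the $g_i$ are non-zero polynomials. Let $d$ be the sum of their degrees in $b$. By factoring in $b$, there is a $\gamma>0$ such that, for each large $a$, all but at most $2d$ integers $b$ satisfy $|g_i(a,b)|\ge\gamma$ for every $i$.

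For each $i$ and each $s=0,\ldots,4d$, create a hidden PRV with logit $Mg_i(a,b+s)$. For each $s$, the Boolean combination of these PRVs gives one vote. Give $Q$ the logit $M$ if most votes are true, and $-M$ otherwise. If $|b-\beta(a)|>4d$, then at least $2d+1$ votes are correct, with probability tending uniformly to $1$ as $M\to\infty$. □

Under either hypothesis of Proposition 6, all hidden properties of individuals can therefore be removed, at the cost of adding $O(\log^3a)$ to the window.

**Example 2.** Semialgebraic functions are polynomially bounded. By Propositions 1 and 6, some unary network models $f(a)=2^a$ with window $f^\gamma$ **if and only if $\gamma>1/2$**.

Suppose we ask only that $P(a,b)>\frac12$ exactly when $2^a>b$. Then Proposition 4 shows that, for some $\epsilon>0$, the prediction tends to $\frac12$ uniformly on $|b-2^a|\le2^{(1/2+\epsilon)a}$.

**Example 3.** Neither $a^{\sqrt2}$ nor $a\log a$ has the order of a rational power of $a$. By (S2) and Proposition 6, no unary network models either threshold, even with window $f/2$. These thresholds grow more slowly than $2^a$, but they are harder to model.

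## Beyond Unary Networks

The estimate in Example 1 could be made exact if the network could round it to an integer. A random binary relation makes this possible by giving each individual its own integer. The use of random labels to tell individuals apart is familiar from graph neural networks (Abboud et al. 2021).

**Proposition 8.** *There is an RLR network, whose hidden PRVs have at most two logical variables, in which $Q$ agrees with $2^{n_T}>n_F$ with probability tending to $1$ as $n\to\infty$, uniformly over all assignments to $R$.*

*Proof.* First suppose $2^{a-2}\le b\le2^{a+2}$. Use three fair unary PRVs to divide the individuals for which $R$ is true into eight groups, of sizes $a_1,\ldots,a_8$. With high probability, each $a_i\le a/7$.

Give $H_i(x)$ the logit $-a_i\log2$, and define $X_i$ and $Y_i$ as in Example 1. By Chebyshev's inequality, $Y_i/X_i-2^{a_i}$ is $O(2^{3a_i/2}b^{-1/2})$ in probability. So with high probability $X_i\ge1$ and $|Y_i/X_i-2^{a_i}|\le\frac14$.

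Let $E(x,x')$ and $E'(x,x')$ be fair PRVs with no parents, and put
$$z(x)=\sum_{x'}E(x,x')-\sum_{x'}E'(x,x').$$
The values $z(x)$ are independent, and each equals any given integer in $[0,\sqrt n]$ with probability $\Omega(n^{-1/2})$. So with high probability each $2^{a_i}$ occurs among them.

Give $U_i(x)$ the logit
$$n\bigl(X_i^2-4(z(x)X_i-Y_i)^2\bigr).$$
This is at least $3n/4$ if $z(x)=2^{a_i}$, and at most $-5n/4$ otherwise. With high probability, then, $N_i=\sum_xU_i(x)$ is positive and $S_i=\sum_xU_i(x)z(x)$ equals $2^{a_i}N_i$. Hence a PRV $A$ with logit
$$n\Bigl(2\prod_iS_i-(2b+1)\prod_iN_i\Bigr)$$
agrees with $2^a>b$ with high probability.

To cover all $b$, let $A_-$ and $A_+$ be the outputs of the networks of Proposition 1 for $f=2^{a-1}$ and $f=2^{a+1}$. By the table in its proof, their errors tend uniformly to $0$ as $n\to\infty$ wherever $|b-f|\ge f/2$. Give $Q$ the logit $n$ if $A_-\vee(A_+\wedge A)$ holds, and $-n$ otherwise. With high probability:

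- if $b<2^{a-2}$, then $A_-$ is true;
- if $2^{a-2}\le b<2^a$, then $A_+$ and $A$ are true;
- if $2^a\le b\le2^{a+2}$, then $A_-$ and $A$ are false;
- if $b>2^{a+2}$, then $A_-$ and $A_+$ are false.

In each case $Q$ is correct with high probability. □

The barrier also depends on the hidden variables being random.

**Example 4.** In the networks of Kazemi and Poole (2018), a hidden unit passes on its sigmoid as a real number. One unit can compute $h=\operatorname{sigmoid}(-a\log2)=1/(1+2^a)$. The logit
$$M(b+2)\bigl(1-(b+\tfrac32)h\bigr)=M\,\frac{(b+2)(2^a-b-\frac12)}{1+2^a}$$
is at least $M/2$ when $2^a>b$, and at most $-M/2$ otherwise. So one deterministic hidden unit models this threshold with no window, which no unary RLR network can do.

## Conclusion

Hidden properties of individuals do take RLR beyond polynomial decision thresholds, but with limited accuracy. For one Boolean parent and predictions bounded away from $1/2$, we showed that:

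- One unary hidden PRV models an exponential threshold $f$ with window $f^{1/2+\epsilon}$.
- A threshold modeled by a unary network with window $f^{1/2+o(1)}$ is algebraic to that accuracy, and two levels then suffice.
- Binary hidden PRVs remove the window for $2^{n_T}>n_F$.

Our lower bound gives no explicit value of $\epsilon$ in terms of the size of the network. Its proof also uses the Boolean parent, since the base case of Proposition 3 requires that $a$ be a single count. Finding an explicit exponent and treating multi-valued parents remain open.
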